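# The Price of Eliminating the Line Process in the Restoration of Quantized Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geman and Reynolds showed that a concave stabilizer does the work of a *noninteracting* line process, so that discontinuities can be handled implicitly. We determine what is lost by dropping the interactions. The image is $N\times N$ with finitely many integer grey levels, the blur is any finitely supported point spread function with unit sum, and the noise is white and Gaussian with fixed variance. A restoration is judged by its number of wrong pixels outside a border strip. The bounds below hold with probability tending to one.

We consider *all* translation-invariant stabilizers with $R\times R$ cliques. Fix $R$ and a two-valued image whose boundary is piecewise $C^1$ but is not a polygon with rational slopes. Then every coordinate-wise minimum has at least $cN$ wrong pixels, however the potentials and the smoothing parameter are chosen. Rational polygons are true exceptions. On straight edges, the best worst-case error at range $R=o(N)$ is $N/R$, up to a logarithm.

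Interacting line variables remove the obstruction. With continuous labels, the global minimum of a finite-range model has $O(\log N)$ wrong pixels for a polygon and $O(N^{2/3}\log N)$ for a convex body; the exponent $2/3$ is minimax. Finitely many labels, with hard constraints on $2\times2$ blocks, achieve the same up to one more logarithm when $N$ is a power of two. They cannot do so if they stay within a bounded distance of the edges and all flat patches have the same energy. The cost of computing these minima is not addressed.

**Index Terms**—Coordinate-wise minima, digital straight lines, discontinuity recovery, image deblurring, line process, lower bounds, model validation.

## I. Introduction

### A. Implicit and Explicit Discontinuities

An image $X^0$ is to be recovered from data $Y=\mathcal KX^0+\eta$, where $\mathcal K$ is a blur and $\eta$ is noise. There are two classical ways to keep a regularized solution from smearing the edges. The *explicit* way, due to Geman and Geman [10], adjoins line variables that mark the edges, together with an interaction term that organizes them into contours. The *implicit* way, developed by Blake and Zisserman [5] and by Geman and Reynolds [9], minimizes

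$$\mathcal H(X)=\Phi(X)+\lambda\|Y-\mathcal KX\|^2, \tag{1.1}$$

where the stabilizer $\Phi$ is a sum of local terms that tolerate jumps. The duality theorem of [9] identifies such stabilizers with line processes from which the interaction term has been deleted.

Geman and Reynolds also raised the problem of *model validation*: do the minima of $\mathcal H$ resemble $X^0$, at least for ideal images? They proved that, at any noise level, a horizontal or vertical step edge is a coordinate-wise minimum with probability near one if $\lambda$ is suitably chosen. What they hoped for was a statement about global minima and a rich class of images.

We ask how far implicit models can be validated, and whether the deleted interactions matter. It is not enough to observe that $\Phi$ is local. The minimization is global and can pool evidence along an entire edge; indeed, it is argued in [5] that contour continuation arises without line interactions. One may also enlarge the cliques and learn the potentials [20].

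### B. Summary of Results and Methodology

The table gives the number of wrong pixels as $N\to\infty$, with the blur, the noise level, and the grey scale fixed. The lower bounds hold for every model of the type indicated, and the upper bounds for models that we construct.

| Model (fixed range) | Polygon with a side of irrational slope | Disc |
|---|---|---|
| Implicit, or noninteracting lines | $\ge cN$ | $\ge cN$ |
| Interacting lines, finitely many labels, kept near the edges | $\ge cN$ | $\ge cN$ |
| Interacting lines, continuous labels, kept near the edges | $O(\log N)$ | $O(N^{2/3}\log N)$ |
| Interacting lines, finitely many labels, free to spread | $O(\log^2N)$ | $O(N^{2/3}\log^2N)$ |

The second row assumes that all flat patches have the same energy. The fourth assumes that $N$ is a power of two.

The first row comes from a cancellation. Along an edge of irrational slope there is a positive density of pixels at which no local stabilizer can tell on which side the pixel belongs. These pixels are decided by the nearby noise. The second row comes from exchanging two stretches of an edge together with their labels.

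For the upper bounds, we let the line variables carry the equation of an edge from one place to the next. The blur is handled by showing that every $\mathcal K$, however singular, has a bounded local inverse on images cut out by a bounded number of straight lines.

### C. Related Approaches

Interactions have been added to the continuous line variables of [9] by Black and Rangarajan [4] and by Idier [12]. Positive results on the recovery of edges by particular implicit models include [6], [19], [21], and, for axis-parallel rectangles, [22]. Lower bounds at edges are known for particular filters, such as medians [1] and nonlocal means [18]. We know of no earlier lower bound that covers the minimizers of all local energies.

Closest in spirit is the theorem of Kulkarni, Mitter, Richardson, and Tsitsiklis [15] that the length of a digitized curve cannot be computed locally. Our cancellation is a two-dimensional form of a property of Sturmian sequences studied by Barbieri, Labbé, and Starosta [2]. The exchange of stretches is a version of the pumping argument of automata theory.

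The minimax theory of edge estimation is developed in [14]. Without blur, the estimator in Theorem 5 is essentially Donoho's wedgelet estimator [7], and our treatment of the noise is the usual one for penalized least squares [3]. What is added here is the realization by local interactions among finitely many labels, and the extension to every blur. That hidden labels can enforce nonlocal geometry is familiar from picture languages and tilings [8], [11]. Their approximating power in random fields is studied in [16].

## II. Models and Test Images

Images are maps from $S_0=\{1,\dots,N\}^2$ to $\{1,\dots,G\}$, where $N,G\ge2$. Write $|v|$ for the maximum norm and $W_r(s)=\{t\in\mathbb Z^2:|t-s|\le r\}$. The blur is

$$(\mathcal KX)_s=\sum_{|v|\le w}\gamma_vX_{s-v},\qquad \sum_v\gamma_v=1,\qquad \beta=\sum_v\gamma_v^2 .$$

The weights may have either sign. The data are given on $S=\{s:W_w(s)\subset S_0\}$, and the $\eta_s$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$. An *error* of $X$ is a pixel of $S'=\{s:W_w(s)\subset S\}$ at which $X_s\ne X^0_s$.

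*Definition 1:* A *stabilizer of range* $R\ge2$ is a function

$$\Phi(X)=\sum_CU(X_C)+\Phi_\partial(X). \tag{2.1}$$

Here $C$ runs over the $R\times R$ blocks in $S_0$, and $X_C$ is the pattern seen in $C$. The potential $U$ is any function of such patterns, and $\Phi_\partial$ is any function of the outermost $R$ rows and columns. Both may take the value $+\infty$.

The $k$th order model of [9] has range $k+1$. More generally, minimizing out a translation-invariant, noninteracting line process on cliques of bounded size gives a stabilizer of finite range.

A *coordinate-wise minimum* of (1.1) is an image whose energy is finite and cannot be lowered by changing one pixel. This includes all global minima.

A *coupled model* of range $R$ is defined by (1.1) and (2.1) with $X_s$ replaced, in the stabilizer, by a pair $(X_s,L_s)$. The label $L_s$ ranges over a set with a distinguished element "off." A block is *flat* if $X$ is constant and $L$ is off on it. We say that $L$ is *attached* to $X$ if $L_s$ is off whenever $W_R(s)\subset S_0$ and $X$ is constant on $W_R(s)$.

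Fix grey levels $a\neq b$. The *picture* of a compact set $\Omega\subset(0,1)^2$ is the image equal to $b$ where $s/N\in\Omega$ and to $a$ elsewhere. We use the following test objects.

- A *region* is a set $\Omega$ bounded by a simple closed curve made of finitely many regular $C^1$ arcs. It is a *rational polygon* if every arc is a segment parallel to a nonzero integer vector.
- $\mathcal C_\epsilon$ is the class of compact convex subsets of $[\epsilon,1-\epsilon]^2$ that contain a disc of radius $\epsilon$.
- A *straight edge* is an image with one value on a half-plane and another off it.

Constants $c,C$ are positive and independent of $N$. The constant $C_{\mathcal K}$ depends only on the weights $\gamma_v$.

## III. Implicit Discontinuities

*Definition 2:* A pixel $s$ with $X^0_s\in\{a,b\}$ is *blind* at range $R$ if there is a linear form $\ell$ such that, for every integer vector $v$ with $0<|v|<R$, we have $\ell(v)\ne0$ and

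$$X^0_{s+v}=\begin{cases}b&\text{if }\ell(v)>0,\\ a&\text{if }\ell(v)<0.\end{cases}$$

Thus, to judge from its surroundings, the edge could pass through the center of $s$. It is noted in [9] that the first-order stabilizer gives equal weight to the two values of a corner pixel. Lemma 1 in the Appendix shows that the same tie occurs at a blind pixel for *every* stabilizer of range $R$ that treats the constants $a$ and $b$ alike.

Let $p$ be the probability that a standard normal variable exceeds $|b-a|\sqrt\beta/(2\sigma)$.

**Theorem 1 (Failure of Implicit Models):** Let $r=R+2w$. Suppose $X^0$ has $n$ blind pixels of value $a$ and $n$ of value $b$, and that within each of these two families the windows $W_r(s)$ are disjoint and contained in $S'$. Then, with probability at least $1-2e^{-pn/8}$, the following holds simultaneously for all stabilizers of range $R$ and all $\lambda>0$: every coordinate-wise minimum has at least $pn/2$ errors.

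One may take

a) $n\ge cN$ for large $N$, with $c=c(\Omega,R,w)$, if $X^0$ is the picture of a region $\Omega$ that is not a rational polygon;

b) $n\ge N/(30r)$, if $r\le N/100$ and $X^0$ is the straight edge with values $a,b$ and slope $(\sqrt5-1)/2$ through the center of $S_0$.

*Comments:*

1) Because the conclusion is simultaneous, it covers every method of selecting $\lambda$ and $U$, including methods that use the data or $X^0$ itself. In particular, on this event $X^0$ is not a coordinate-wise minimum.

2) The probability $p$ need not be small. In the locally constant experiment of [9], $\beta=0.028$ and $\sigma=3.9$. A jump of 20 grey levels then gives $p\approx1/3$.

3) On the same event, a sample from the distribution proportional to $e^{-\mathcal H/\tau}$ has at least $pn/4$ errors in expectation, at every temperature $\tau$.

4) Suppose real values are allowed and $U$ is $\Lambda$-Lipschitz in the maximum norm. In case a), with probability tending to one, every coordinate-wise minimum then has squared error at least $cN\min(1,\lambda/\Lambda)^2$. We claim nothing for real-valued images and unrestricted $U$, where labels could be stored in the low-order digits.

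Both parts of Theorem 1 are sharp. All our upper bounds use the data-independent choice

$$\lambda_N=\frac1{8\sigma^2\ln 2A},\qquad A=(2NG)^8. \tag{3.1}$$

**Theorem 2 (Sharpness):** Let $\lambda=\lambda_N$. For each $X^0$ indicated, the following bounds hold for all global minima with probability at least $1-N^{-2}$.

a) For each rational polygon there is a stabilizer, with $R$ and $U$ independent of $N$, that makes at most $C\log N$ errors on its picture.

b) For each $2\le R\le N$ there is a stabilizer of range $R$ that makes at most $C_{\mathcal K}(1+\sigma^2\log NG)\,N/R$ errors on any straight edge.

Consequently, *a region can be restored with $o(N)$ errors by stabilizers of bounded range if and only if it is a rational polygon.* The step edges validated in [9] have directions of this exceptional kind.

## IV. Explicit Discontinuities

We now let the line variables interact. Marking the edges with finitely many labels is still not enough.

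**Theorem 3 (Finitely Many Attached Labels):** Fix $R$, a finite set of labels, and a region that is not a rational polygon, and let $X^0$ be its picture. There is $c>0$ such that for large $N$, with probability at least $1-e^{-cN}$, the following holds for all $\lambda>0$ and all coupled models of range $R$ with these labels whose potential has the same finite value on all flat blocks: if $(\hat X,\hat L)$ is a global minimum of finite energy and $\hat L$ is attached to $\hat X$, then $\hat X$ has at least $cN$ errors.

There are two ways around this. The first is to let the label at an edge pixel be a straight edge on $\mathbb Z^2$, specified by two grey levels, a position, and an angle.

Let $J(X)$ be the set of pixels that have a horizontal or vertical neighbor of a different value. Fix an integer $r_0\ge2\rho+2$, where $\rho$ depends only on the blur and is defined in Lemma 3. Call $s\in J(X)$ *regular* if

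- $W_{r_0}(s)\subset S_0$, and $L_s$ is a straight edge that agrees with $X$ on $W_{r_0}(s)$;
- $L_t=L_s$ for every $t\in J(X)$ with $|t-s|=1$.

The other pixels of $J(X)$ are *irregular*. Put

$$\Phi^*(X,L)=\#\{\text{irregular pixels}\}+\#\{s\notin J(X):L_s\text{ is not off}\}. \tag{4.1}$$

This is a coupled model of range $2r_0+1$ whose potential takes only the values 0 and 1. At a global minimum, $L$ is off outside $J(X)$.

**Theorem 4 (Continuous Labels):** Use (4.1) with $\lambda=\lambda_N$. With probability at least $1-N^{-2}$, every global minimum has at most

a) $C\log N$ errors, if $X^0$ is the picture of a fixed polygon;

b) $CN^{2/3}\log N$ errors, if $X^0$ is the picture of a set in $\mathcal C_\epsilon$, with $C$ uniform over this class.

Moreover, for small $\epsilon$ and large $N$, every estimator makes at least $cN^{2/3}$ errors in expectation on the picture of some set in $\mathcal C_\epsilon$.

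The second way keeps the labels finite but lets them spread into the flat parts of the image. The energy can then have the half-quadratic form

$$\mathcal H^*(X,L)=\sum_{\langle s,t\rangle}B_{s,t}\,(X_s-X_t)^2+V(L)+\lambda\|Y-\mathcal KX\|^2, \tag{4.2}$$

where the nearest neighbor bond $B_{s,t}\in\{0,+\infty\}$ is determined by $L_s$ and $L_t$, and $\infty\cdot0=0$.

Let $T(X)$ be the least number of squares in a partition of $S_0$ such that, on each square, $X$ is constant or a straight edge.

**Theorem 5 (Finitely Many Labels):** There is a model (4.2) with $2^{12}$ labels in which $V$ has range 2 and includes hard constraints. Its local rules do not depend on $N$, $G$, $\sigma$, or $\mathcal K$. For $\lambda=\lambda_N$ and *every* image $X^0$, with probability at least $1-N^{-2}$, every global minimum has at most

$$C_{\mathcal K}\,(1+\sigma^2\log NG)\;T(X^0)$$

errors. Here $T(X^0)=1$ for a straight edge. If $N$ is a power of two, then $T(X^0)\le C\log N$ for the picture of a fixed polygon, and $T(X^0)\le CN^{2/3}\log N$ for the pictures of sets in $\mathcal C_\epsilon$.

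The idea is that a staircase is a digitized straight line exactly when any two stretches of equal length rise by amounts that differ by at most one. Inside a square, row $j$ of the labels checks this for stretches of length $j$.

## V. Conclusion

For quantized images, deleting the interactions from a line process has a cost that no choice of potential or smoothing parameter recovers. An implicit model of fixed range makes errors at a positive density along every piecewise smooth boundary except a rational polygon. Interacting line variables reduce the number of errors to a power of $\log N$ for all polygons, and nearly to the minimax order for convex shapes. This holds for every finitely supported blur with unit sum.

The comparison is asymptotic, and $C_{\mathcal K}$ comes from a compactness argument. We have not shown that (4.1) or (4.2) can be minimized efficiently. Whether some interacting model combines these rates with fast stochastic relaxation is left open.

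## Appendix

We prove the lower bounds first. For $s\in S'$, put $Z_s=\sum_v\gamma_v\eta_{s+v}$, which is $N(0,\beta\sigma^2)$. Suppose $D$ is supported in $S'$ and $X=X^0$ within distance $2w$ of its support. Then

$$\|Y-\mathcal K(X+D)\|^2-\|Y-\mathcal KX\|^2=\|\mathcal KD\|^2-2\sum_sD_sZ_s. \tag{A.1}$$

Write $U(a)$ and $U(b)$ for the values of $U$ on the two constant patterns.

**Lemma 1:** Let $s$ be blind, with $W_R(s)\subset S_0$. Let $X^a$ and $X^b$ take the values $a$ and $b$ at $s$, agree with each other elsewhere, and agree with $X^0$ on $W_{R-1}(s)\setminus\{s\}$. Then, for some $\Theta\in\mathbb R\cup\{+\infty\}$,

$$\Phi(X^a)=\Theta+U(a),\qquad \Phi(X^b)=\Theta+U(b).$$

*Proof:* The form $\ell$ is one-to-one on an $R\times R$ block. List the positions in the block as $f_1,\dots,f_q$, $q=R^2$, in increasing order of $\ell$. Let $P_j$ be the pattern equal to $a$ at $f_1,\dots,f_j$ and to $b$ elsewhere.

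The block that has $s$ in position $f_j$ shows $P_j$ in $X^a$ and $P_{j-1}$ in $X^b$. Hence the blocks containing $s$ show $P_1,\dots,P_q$ in one image and $P_0,\dots,P_{q-1}$ in the other. All other terms coincide, and $P_q\equiv a$, $P_0\equiv b$. ∎

**Lemma 2:** Let $X^0$ be the picture of a region that is not a rational polygon. After a symmetry of the lattice, there is an irrational $\alpha\in(0,1)$ with the following property. For any $M$ and $\epsilon>0$ there is $c>0$ such that, for large $N$, $S'$ contains at least $cN$ disjoint windows $W_M(s)$ in each of which $X^0$ equals $b$ above, and $a$ below, the graph of a function $g$ with

$$|g'-\alpha|<\epsilon,\qquad |g(s_1)-s_2|\le1.$$

Pixels on the graph all belong to the same side.

*Proof:* Some boundary arc either is a segment of irrational slope or has a nonconstant, continuous tangent direction. In both cases it has an interior point where the slope is irrational. Apply a symmetry so that this slope lies in $(0,1)$ and $\Omega$ is locally above the arc. On a short subarc the slope is within $\epsilon$ of $\alpha$. Place the windows along the dilation of this subarc by $N$. ∎

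**Proof of Theorem 1:** For a pixel $s$ in either family, let $u=\pm(b-a)$ be the increment that changes $X^0_s$ to the other value. Call $s$ *misled* if $2uZ_s>\beta u^2$. Within a family these events are independent and have probability $p$. By Chernoff's bound, both families contain at least $pn/2$ misled pixels with probability at least $1-2e^{-pn/8}$. This event does not involve $\Phi$ or $\lambda$.

Let $\hat X$ be a coordinate-wise minimum, and suppose $U(b)\le U(a)$; the other case is symmetric. Let $s$ be a misled pixel of value $a$. If $\hat X=X^0$ on $W_r(s)$, then changing $\hat X_s$ to $b$ does not raise $\Phi$, by Lemma 1. It strictly lowers the data term, by (A.1). This is impossible, so each of these disjoint windows contains an error.

It remains to count blind pixels. Put $\ell(v)=v_2-\alpha v_1$.

*Case a).* Take $\alpha$ from Lemma 2, and let $\delta=\min\{|\ell(v)|:0<|v|<R\}>0$. Since $\alpha$ is irrational, there is $M_0$ such that any $M_0$ consecutive terms of a progression with step $\alpha$ meet every interval of length $\delta/3$ modulo 1. Apply Lemma 2 with $M=M_0+r+2$ and $\epsilon=\delta/(3M)$.

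In each window, the graph stays within vertical distance $\delta/3$ of a line of slope $\alpha$. Within $M_0$ columns of the center there is a pixel whose height above this line lies in $(\delta/3,2\delta/3)$. There is also one whose height lies in $(-2\delta/3,-\delta/3)$. Adding $v$, $0<|v|<R$, changes the height by $\ell(v)$, and $|\ell(v)|\ge\delta$. Both pixels are therefore blind, with values $b$ and $a$ respectively.

*Case b).* Here $\alpha^2+\alpha=1$. For $q\ge1$ and $m$ the integer nearest to $q\alpha$,

$$|q\alpha-m|\,(q\alpha+m+q)=|q^2-mq-m^2|\ge1 .$$

The second factor is at most $3q$. Thus $|\ell(v)|\ge\delta:=1/(3R)$ for $0<|v|<R$, and every pixel whose height above the edge lies in $(0,\delta)$ or $(-\delta,0)$ is blind.

Choose a Fibonacci number $q\in[9R,18R]$. Then $\alpha$ is at distance less than $q^{-2}$ from a reduced fraction with denominator $q$. Hence any $q$ consecutive terms of a progression with step $\alpha$ meet every interval of length $3/q\le\delta$ modulo 1. So any $18R$ consecutive columns contain a blind pixel of each value.

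Omit $2r$ columns at each end of the image and $2r$ columns between successive runs. At least $\lfloor(N-4r)/(20r)\rfloor\ge N/(30r)$ runs remain. The edge stays more than $N/6$ from the top and bottom, so the windows lie in $S'$. ∎

*Verification of Comments 3 and 4:* Take a misled pixel $s$ in the family used above, and condition on all other pixels of the sample. Either the rest of $W_r(s)$ contains an error, or the wrong value at $s$ is at least as probable as the right one. This gives Comment 3.

For Comment 4, call $s$ misled if $uZ_s>\beta u^2$. Suppose $|\hat X-X^0|\le\xi$ on $W_r(s)$. Adding $u$ at $s$ raises $\Phi$ by at most $2R^2\Lambda\xi$, and changes $\|Y-\mathcal KX\|^2$ by at most $-\beta u^2+2|u|\,\|\gamma\|_1^2\xi$. At a coordinate-wise minimum this forces $\xi\ge c\min(1,\lambda/\Lambda)$. Now sum over the windows.

**Proof of Theorem 3:** Subtract a constant so that the potential vanishes on flat blocks. Let $k$ be the number of labels and put $Q=(2k^{4R+3})^R$. Take $\alpha$ from Lemma 2, and let $\theta>0$ be its distance from the fractions with denominator at most $2QR$. Choose an integer $I\ge2Q$ with $\theta(I/Q-1)>2$. Apply Lemma 2 with $M=IR+10(R+w)$, and with $\epsilon<1/(2M)$ so small that $0<g'<1$.

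Fix one of the windows $W=W_M(s^0)$. Let $h_i$ be the highest row of value $a$ in column $i$. For the columns used below,

$$h_{i+1}-h_i\in\{0,1\},\qquad |h_j-h_i-\alpha(j-i)|<2. \tag{A.2}$$

Let $u_s=\pm(b-a)$ be the increment that changes $X_s^0$ to the other value. Consider the event

$$2u_sZ_s>\|\gamma\|_1^2(b-a)^2\qquad\text{for all }s\in W_{M-2w}(s^0). \tag{A.3}$$

These $Z_s$ form a nondegenerate Gaussian vector, because the convolution of two nonzero finitely supported functions is nonzero. There are finitely many sign patterns, so (A.3) has probability at least some $p_0>0$ independent of $N$. The events for different windows are independent. By Chernoff's bound, it suffices to show that (A.3) forces an error in $W$.

Suppose instead that $\hat X=X^0$ on $W$. Since $\hat L$ is attached, it is off at every pixel $(i,j)\in W_{M-R}(s^0)$ with |$j-h_i$| $>2R+1$. The configuration near the center of $W$ is therefore coded by a word $(\zeta_i)$, where $\zeta_i$ consists of $h_{i+1}-h_i$ and the labels at $(i,h_i+y)$, $|y|\le2R+1$.

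Call $(\zeta_i,\dots,\zeta_{i+R-1})$ the *section* at $i$. There are at most $Q$ sections. For the columns used below, the total potential of the blocks in $W_{M-R}(s^0)$ with leftmost column $i$ depends only on the section at $i$.

Among the columns $s^0_1+tR$, $0\le t<I$, at least $I/Q$ have the same section. The corresponding points $(i,h_i)$ are not collinear. Indeed, two of them are at most $2QR$ columns apart, so a line containing them all would have slope at least $\theta$ away from $\alpha$. They span at least $I/Q-1$ columns, and this would contradict (A.2). Choose three of these columns, $i<j<m$, whose points are not collinear.

Exchange the subwords $\zeta_i\cdots\zeta_{j-1}$ and $\zeta_j\cdots\zeta_{m-1}$. Each begins with the common section and is followed by it. The multiset of sections is therefore unchanged, and so are the heights at $i$ and $m$. The new word codes a configuration $(X',L')$ with the same stabilizer value, which differs from $(\hat X,\hat L)$ only inside $W_{M-2w}(s^0)$.

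The sum of the column heights changes by

$$(j-i)(h_m-h_j)-(m-j)(h_j-h_i)\ne0 .$$

So $D=X'-\hat X$ is not zero, and $D_s\in\{0,u_s\}$. Since $\|\mathcal KD\|\le\|\gamma\|_1\|D\|$, it follows from (A.1) and (A.3) that the data term strictly decreases. This contradicts minimality. ∎

We turn to the upper bounds. An array is a *function of $k$ half-planes* on a set if its value at a pixel of the set depends only on which of $k$ given half-planes contain that pixel.

**Lemma 3 (Local Inversion):** There are an integer $\rho\ge w$ and a constant $C_{\mathcal K}$ with the following property. Let $\Gamma\supset W_w(0)$ be either $\mathbb Z^2$ or a half-plane with horizontal or vertical boundary. If $D:\mathbb Z^2\to\mathbb R$ is a function of ten half-planes, then

$$D_0^2\le C_{\mathcal K}\sum_{z\in\Gamma,\ |z|\le\rho-w}(\mathcal KD)_z^2 .$$

*Proof:* Let $\mathcal P$ be the closure of the family of half-planes in the compact space $\{0,1\}^{\mathbb Z^2}$. A member of $\mathcal P$ is empty, is all of $\mathbb Z^2$, or lies between an open half-plane and its closure. In the last case, membership changes at most once along the boundary line.

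Let $D=f(1_{H_1},\dots,1_{H_{10}})$ with $H_i\in\mathcal P$, and suppose $\mathcal KD=0$ on $\Gamma$. Put $\Gamma'=\{z:W_w(z)\subset\Gamma\}$. We claim that $\Sigma=\{z\in\Gamma':D_z\ne0\}$ is empty.

If $D$ is constant on $W_w(z)$, then $D_z=(\mathcal KD)_z$. Hence $\Sigma$ lies within a bounded distance of the boundary lines of the $H_i$.

Suppose $\Sigma$ is infinite. Then some sequence in $\Sigma$ tends to infinity in a direction $e$ parallel to one of these lines. Let $\nu$ be a unit normal to $e$, chosen to point into $\Gamma$ if $e$ is parallel to the boundary of $\Gamma$. Along such sequences, $\nu\cdot z$ is eventually bounded by a fixed constant. Choose one, $(z_n)$, for which $\nu\cdot z_n$ converges to the largest possible limit. For large $n$, the value of $D$ at $z\in W_{2w}(z_n)$ depends only on $\nu\cdot z$.

Put $\kappa(t)=\sum_{\nu\cdot v=t}\gamma_v$. These numbers sum to 1, so there is a largest $t^*$ with $\kappa(t^*)\neq0$. Write $t^*=\nu\cdot v^*$ with $|v^*|\le w$, and consider

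$$(\mathcal KD)_{z_n+v^*}=\sum_v\gamma_vD_{z_n+v^*-v}.$$

The terms with $\nu\cdot v>t^*$ cancel level by level. If $\nu\cdot v<t^*$, then for large $n$ the point $z_n+v^*-v$ lies in $\Gamma'$, but not in $\Sigma$, by the maximality of the limit. The sum is therefore $\kappa(t^*)D_{z_n}\ne0$. Since $z_n+v^*\in\Gamma$, this is a contradiction.

Suppose $\Sigma$ is finite and nonempty. Order $\mathbb Z^2$ lexicographically, with the leading coordinate increasing into $\Gamma$. Let $z$ and $v^*$ be the largest elements of $\Sigma$ and of the support of $\gamma$. Then $(\mathcal KD)_{z+v^*}=\gamma_{v^*}D_z\ne0$, again a contradiction. This proves the claim.

The functions $f$ form a finite-dimensional space. By the claim, the linear functional $f\mapsto D_0$ is a finite linear combination of the functionals $f\mapsto(\mathcal KD)_z$, $z\in\Gamma$. This identity involves finitely many pixels, so it persists in a neighborhood of $(\Gamma,H_1,\dots,H_{10})$. The set of all such tuples is compact, so finitely many identities suffice. The Cauchy–Schwarz inequality completes the proof. ∎

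**Lemma 4:** Let $\Phi$ be any function from images to $[0,\infty]$. Suppose that every $X$ with $\Phi(X)<\infty$ satisfies the following.

i) $X$ can be reconstructed, by a fixed rule, from one grey level and at most $\Phi(X)$ records, each taken from a fixed set of fewer than $A$ elements.

ii) For all but $C_{\mathcal K}\Phi(X)$ pixels $s$, $X$ is a function of five half-planes on $W_\rho(s)\cap S_0$.

If $\lambda=\lambda_N$, then with probability at least $1-N^{-2}$ every global minimum of (1.1) has at most $C_{\mathcal K}(1+\sigma^2\log NG)(\Phi(X^0)+1)$ errors.

*Proof:* We may assume $\Phi(X^0)<\infty$. By i), at most $A^m$ images have $m-1\le\Phi(X)<m$. Write $D=X-X^0$. By the Gaussian tail bound, the inequality

$$\langle\eta,\mathcal KD\rangle\le\sigma\|\mathcal KD\|\sqrt{2(\Phi(X)+2)\ln2A}$$

holds for all $X$ of finite energy, except with probability at most $\sum_{m\ge1}A^m(2A)^{-m-1}=1/(2A)\le N^{-2}$. By (3.1), it implies

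$$2\lambda\langle\eta,\mathcal KD\rangle\le\tfrac12\lambda\|\mathcal KD\|^2+\tfrac12(\Phi(X)+2).$$

At a global minimum, $\Phi(X)+\lambda\|\mathcal KD\|^2\le\Phi(X^0)+2\lambda\langle\eta,\mathcal KD\rangle$. Hence

$$\Phi(X)+\lambda\|\mathcal KD\|^2\le2\Phi(X^0)+2. \tag{A.4}$$

We may assume $N>2\rho+1$. Discard the pixels that are exceptional in ii) for $X$ or $X^0$, and those within distance $\rho$ of a corner of $S_0$. At any remaining $s\in S'$, the array $D$ is a function of ten half-planes on $W_\rho(s)\cap S_0$. Also, $S$ agrees on $W_{\rho-w}(s)$ with the whole plane or an axis-parallel half-plane containing $W_w(s)$. So Lemma 3 applies at $s$.

Since $D_s^2\ge1$ at an error, summing over $s$ bounds the number of errors by

$$C_{\mathcal K}\big(\Phi(X)+\Phi(X^0)+1+\|\mathcal KD\|^2\big).$$

Now use (A.4). ∎

Below we use the fact that half-planes cut at most $N^2(N^2-1)+2\le N^4$ different subsets from $S_0$.

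**Proof of Theorem 4:** We apply Lemma 4 to $\Phi(X)=\min_L\Phi^*(X,L)$. Given $X$, fix a minimizing $L$.

For each irregular pixel, record its position, its grey level, the restriction of its label to $S_0$, and which of its eight neighbors are regular. There are at most $2^9N^6G^3<A$ possible records.

If $s$ is regular with label $f$, its neighbors in $J(X)$ are exactly its neighbors in $J(f)$. They carry the label $f$, and they are regular unless recorded. The set $J(f)\subset\mathbb Z^2$ is connected and unbounded, so every regular pixel is joined through regular pixels to an irregular one. The records therefore determine $J(X)$ and the values of $X$ on it. This determines $X$, except when $X$ is constant, in which case one grey level suffices. Thus i) holds.

If $W_\rho(s)$ contains no irregular pixel, then either $X$ is constant there, or $W_\rho(s)\subset W_{r_0}(t)$ for a regular $t$. This gives ii).

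Next we bound $\Phi(X^0)$. In both cases, $X^0$ equals $b$ exactly at the lattice points of a polygon $P$, with $m$ vertices say. In a), $P=N\Omega$. In b), $P$ is the convex hull of $N\Omega\cap\mathbb Z^2$. Its sides are distinct integer vectors of total length $O(N)$, so $m=O(N^{2/3})$, as in [13].

Any two points $x,y\in\partial P$ are joined by a boundary arc of length at most $C|x-y|$. In a) this is a scale-invariant property of a simple polygon. In b), for large $N$, $P$ contains a disc of radius $\epsilon N/2$, and the radial projection of $\partial P$ onto its circumference is bi-Lipschitz with a constant depending only on $\epsilon$. Consequently:

(∗) A square of side $h$ that meets two sides of $P$ lies within distance $Ch$ of a vertex. On any other square, $X^0$ is constant or agrees with the straight edge obtained by prolonging one side.

Label each $s\in J(X^0)$ with the straight edge that prolongs a side passing within distance 1 of $s$. By (∗), for large $N$ all irregular pixels lie within a bounded distance of a vertex. Hence $\Phi(X^0)\le Cm$, and a) and b) follow.

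For the last assertion, take Jarník's polygon [13], whose sides are the primitive integer vectors of length at most $q$, in angular order. It has of order $q^2$ vertices and diameter of order $q^3$. It is invariant under a quarter turn, so it contains a disc of comparable diameter. Take $q$ of order $N^{1/3}$, and place the polygon in the middle of $S_0$.

Deleting any set of vertices from its lattice points gives the picture of a set in $\mathcal C_\epsilon$, if $\epsilon$ is small. Delete each vertex independently with probability $1/2$. Even when all the other choices are revealed, deciding one vertex is a test between two Gaussian means at distance $|b-a|\sqrt\beta$. Every test errs with probability at least $p$. Summing over the vertices proves the assertion. ∎

**Proof of Theorem 2:** a) Allow only labels parallel to the sides of the polygon. Their directions are rational, so only finitely many such straight edges $f$ have $0\in J(f)$. Enlarge $r_0$ until they are distinguished by their restrictions to $W_{r_0}(0)$.

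For $s\in J(X)$ with $W_{r_0}(s)\subset S_0$, let $L_s(X)$ be the allowed label that agrees with $X$ on $W_{r_0}(s)$, if there is one. In all other cases let $L_s(X)$ be off. Then $\Phi(X)=\Phi^*(X,L(X))$ is a stabilizer of range $2r_0+3$. It dominates $\min_L\Phi^*(X,L)$, so it satisfies i) and ii). By (∗), $\Phi(X^0)$ is bounded. Apply Lemma 4.

b) Consider all $R\times R$ blocks that meet $S_0$, each intersected with $S_0$. Put $\Phi(X)=+\infty$ unless $X$ is constant or a straight edge on each. Otherwise let $\Phi(X)$ be $(R-1)^{-2}$ times the number of nonconstant blocks.

Classify the blocks by their position modulo $R-1$. Some class has at most $\Phi(X)$ nonconstant blocks, and every adjacent pair of pixels lies in a block of that class. These nonconstant blocks and their patterns, with the value of one pixel, determine $X$. There are at most $4N^6G^2$ possible records, so i) holds.

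If $R\ge2\rho+1$, then ii) holds without exceptions. If $R<2\rho+1$, then $|J(X)|\le R^4\Phi(X)$, and $X$ is constant on every window that misses $J(X)$. Again ii) holds.

Finally, a line meets $O(NR)$ of the blocks, so $\Phi(X^0)=O(N/R)$. Apply Lemma 4. ∎

**Proof of Theorem 5:** A label consists of four *wall* bits, one for each side of the pixel; one of the eight symmetries of the square; and five bits $d,u,v,x,e$. We impose four rules.

*Rule 1.* Adjacent pixels agree on whether there is a wall between them, and the border of $S_0$ is walled. Adjacent pixels with no wall between them carry the same symmetry. They also carry the same wall bits on the two sides parallel to the segment joining their centers.

Consider a maximal horizontal run of pixels not separated by walls. Either it is walled along its whole top, or directly above it lies another such run with the same ends. The same holds below. Thus the walls partition $S_0$ into rectangles, which we call *tiles*. The remaining rules apply whenever all the pixels concerned lie in one tile.

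*Rule 2.* The bit $d$ is constant in the direction $(1,1)$. It equals 1 at the lower left and upper right pixels of the tile. It equals 0 on the left and bottom sides, apart from the lower left pixel.

This can be satisfied exactly when the tile is a square. Give an $n\times n$ tile the coordinates $(i,j)\in\{1,\dots,n\}^2$ obtained by applying its symmetry.

*Rule 3.*

$$u(i,j+1)=u(i,j),\qquad v(i,1)=u(i+1,1),\qquad v(i,j+1)=v(i+1,j),$$

$$x(i+1,j)-x(i,j)=v(i,j)-u(i,j).$$

*Rule 4.*

$$e(i,j+1)\le e(i,j)\le e(i+1,j),\qquad e(i+1,j+1)\le e(i,j).$$

In addition, if $e(i,j)=1$ and $e(i,j+1)=0$, then $e(i+1,j+1)=u(i,j)$.

Each rule can be checked from the labels of a $2\times2$ block or of the border. Let $V(L)=+\infty$ if a rule fails. Otherwise let $V(L)$ be the number of pixels walled on the left and below, which is the number of tiles. Set $B_{s,t}=+\infty$ if there is no wall between $s$ and $t$ and $e_s=e_t$. Set $B_{s,t}=0$ otherwise.

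*The rules force straightness.* Write $u_i=u(i,j)$. By Rule 3, $v(i,j)=u_{i+j}$ for $i+j\le n$. Hence, for fixed $j$, the quantity

$$u_i+\dots+u_{i+j-1}-x(i,j)$$

does not depend on $i\le n-j+1$. Since $x$ is a bit, the word $u_1\cdots u_n$ is *balanced*: any two factors of equal length have sums that differ by at most one. By the Morse–Hedlund theory [17, Ch. 2], every finite balanced binary word has the form

$$u_i=\lfloor\alpha(i+1)+c\rfloor-\lfloor\alpha i+c\rfloor,\qquad 0\le\alpha\le1,\quad c\in\mathbb R. \tag{A.5}$$

By Rule 4, the set $E=\{e=1\}$ equals $\{j\le h_i\}$ with $h$ nondecreasing, and $h_{i+1}=h_i+u_i$ whenever $0<h_i<n$. If $E$ is nonempty and $i_0$ is its first column, it follows that

$$E=\{(i,j):i\ge i_0,\ j\le\alpha i+c'\}$$

within the tile, for some real $c'$. Both $E$ and its complement in the tile are connected by horizontal and vertical steps. At finite energy, $X$ is therefore constant on each of them.

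*Every straight edge is allowed.* After a symmetry, the trace of any half-plane on a square has the form $\{j\le\alpha i+c\}$ with $0\le\alpha\le1$. Let $e$ be its indicator, define $u_i$ by (A.5) for $i\le2n$, and put

$$v(i,j)=u_{i+j},\qquad x(i,j)=\lfloor\alpha(i+j)+c\rfloor-\lfloor\alpha i+c\rfloor-\lfloor\alpha j\rfloor\in\{0,1\}.$$

Then Rules 3 and 4 hold.

Let $\Phi(X)$ be the minimum over $L$ of the first two terms of (4.2). We have shown that $\Phi(X)\le T(X)$. To verify i), record for each tile its position and size, the two half-planes that define $E$, and two grey levels. One of the half-planes is axis-parallel, so there are at most $N^3\cdot N^4\cdot4N\cdot G^2<A$ records.

For ii), discard the pixels within distance $\rho$ of a corner of a tile. A tile that meets $W_\rho(s)$ but has no corner in it must overhang the window at both ends in one coordinate. Being a square, it then contains a whole side of the window. At most two disjoint tiles can do so. One half-plane separates them, and two more describe $X$ in each, for a total of five. Lemma 4 now gives the error bound.

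Finally, let $N$ be a power of two. Starting from $S_0$, split into four every dyadic square on which $X^0$ is neither constant nor a straight edge. By (∗), at most $Cm$ squares of each size are split. Hence $T(X^0)\le Cm\log N$, where $m$ is bounded for a fixed polygon and is $O(N^{2/3})$ on $\mathcal C_\epsilon$. ∎
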